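# Distribution-Free Sequential F-Tests and Efficient Confidence Sequences for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models are often refitted as experimental data accrue. The sequential F-test of Lindon, Ham, Tingley and Bojinov permits this with a nonasymptotic guarantee, provided the errors are Gaussian. With bounded iid errors its Type I error can exceed 1/2 at any nominal level. We remove the Gaussian assumption. Our test statistic has the same time-uniform guarantee for every design and every exchangeable error distribution, with no moment condition. For regular designs and iid errors with more than two moments, its ratio to the Gaussian statistic tends to one almost surely, uniformly over the null values that determine the confidence sequence. A second version has the same guarantee and, for every iid error law, a radius whose leading term is at most $\sqrt{2\log\log n/(n\mathcal I)}$, where $\mathcal I$ is the unknown Fisher information. This constant cannot be improved on a parameter set of positive measure, even when the error law is known.

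**Keywords:** Anytime-Valid Inference, Confidence Sequences, Exchangeability, e-values, Permutation Tests, Adaptive Estimation

## 1 Introduction

### 1.1 Linear Models under Continuous Monitoring

Many experiments are analyzed with the model
$$y_i=x_i'\beta+z_i'\delta+\varepsilon_i,\tag{1}$$
where $\delta\in\mathbb R^d$ holds the effects of interest and $\beta\in\mathbb R^p$ is a nuisance. When outcomes arrive over time, the analyst would like to inspect the fit repeatedly and stop once the evidence suffices. The main theorem of Lindon et al. (2023, Theorem 3.6) makes this possible. It gives a statistic $B_n(\delta_0)$ for the hypothesis $\delta=\delta_0$ such that
$$\mathbb P[\exists n: B_n(\delta)\ge\alpha^{-1}]\le\alpha\tag{2}$$
when the design is fixed and the errors are iid Gaussian.

### 1.2 The Gaussian Assumption

Outcomes such as revenue and latency are far from Gaussian. At a single large sample size, the central limit theorem often repairs the damage. A time-uniform guarantee must also cover the sample sizes at which the normal approximation is poor, and there (2) can fail badly (Proposition 3.5). The assumption also costs precision, since least squares is efficient only for Gaussian errors.

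### 1.3 Contributions and Outline

We strengthen the theorem of Lindon et al. in three steps.

1. **Validity.** We construct a statistic $E_n$ that satisfies (2) whenever the errors are exchangeable within consecutive blocks. The design is arbitrary and may depend on earlier blocks (Theorem 3.1).
2. **No asymptotic loss.** For the least squares version, $E_n/B_n\to1$ almost surely near the true parameter. The two confidence sequences eventually differ only by a vanishing change in $\alpha$ (Theorem 3.3, Corollary 3.4).
3. **Optimal width.** Another version attains the iterated logarithm width of a statistician who knows the error distribution (Theorems 4.1 and 4.2).

Section 2 reviews earlier work, and Sections 3 and 4 state the results. Section 5 gives the invariance argument behind validity. The other proofs are in the appendix.

## 2 Exact Inference in Linear Models - A Review

Let $\hat\delta_n$ be the least squares estimator, $\mathrm{RSS}_n$ the residual sum of squares, and $s_n^2=\mathrm{RSS}_n/(n-p-d)$. Let $V_n$ be the Gram matrix of the $z$-columns after projecting out the $x$-columns. For a positive definite matrix $\Phi$, and with $\Delta=\hat\delta_n-\delta_0$, the Gaussian statistic is
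$$B_n(\delta_0)=\sqrt{\frac{\det\Phi}{\det(\Phi+V_n)}}\left(\frac{\mathrm{RSS}_n+\Delta'V_n\Delta}{\mathrm{RSS}_n+\Delta'(V_n^{-1}+\Phi^{-1})^{-1}\Delta}\right)^{(n-p)/2}.\tag{3}$$
It is a martingale in the filtration of invariant statistics, and (2) follows from Ville's inequality: a nonnegative supermartingale started at one reaches $\alpha^{-1}$ with probability at most $\alpha$. Related exact results include Pérez-Ortiz et al. (2024), Wang and Ramdas (2025) and, for vector outcomes, Lindon (2026). These are parametric. The non-Gaussian guarantees in Lindon et al. (2023) and Lindon (2026) are asymptotic, in the sense of Waudby-Smith et al. (2024).

Nonasymptotic alternatives need other prior knowledge. Abbasi-Yadkori et al. (2011) require a known sub-Gaussian constant. Ramdas and Martinez-Taboada (2026) use a known sub-Gaussian or moment bound to reach the half-width $\sigma\sqrt{2\log\log n/n}$ for a mean, and extend their construction to adaptive regression. Both papers allow martingale noise, which we do not. Grünwald et al. (2024) require the law of $z_i$ given $x_i$.

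At a fixed sample size, exchangeable errors suffice (Lei and Bickel, 2021; Wen et al., 2025). We borrow from Guan (2024) the device of regressing on the design together with a permuted copy, which Hilbert et al. (2025) extended to robust fits. Guan's test has level $2\alpha$, and Li et al. (2026) show that this factor is sharp for a grouped version.

Our statistic also builds on permutation e-values and their products (Koning, 2023), which apply when the exchangeable variables are observed. Betting on blocks to test exchangeability appears in Saha and Ramdas (2024). In (1) the errors are hidden by $\beta$, and we overcome this with an inequality for reciprocal matrices (Stein and Mizzi, 2007). We know of no earlier confidence sequence for $\delta$ that is nonasymptotically valid for all iid errors and either reproduces $B_n$ or attains the information bound.

## 3 Anytime-Valid Theory for Exchangeable Errors

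### 3.1 Notation

The first coordinate of $x_i$ is one; an intercept may be appended if necessary. Write $w_i=(x_i',z_i')'=(1,u_i')'$, and let $J$ be the matrix with $Ju_i=z_i$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Scalar functions act on vectors entrywise.

Divide the observations into consecutive blocks of sizes $m_1,m_2,\dots$. Put $n_k=m_1+\dots+m_k$, and let $K=K(n)$ count the blocks completed by time $n$. Within block $k$ we write $m=m_k$, and $Y$ and $\varepsilon$ for the outcome and error vectors. The matrix $U$ has rows $u_i'$, centered within the block. Set $G_k=(J(U'U)^{-1}J')^{-1}$ if $U$ has full column rank, and $G_k=0$ otherwise.

For a permutation matrix $P$, let $M_P=[\mathbf 1,U,PU]$. Call $P$ *separated* if $U$ has full column rank and
$$\|(U'U)^{-1/2}U'PU(U'U)^{-1/2}\|\le 1/2 .$$
In that case $M_P$ has full column rank.

The symbol $\langle\cdot\rangle$ denotes either of two averages over $P$. The *full* average runs over all permutations of the block. The *sampled* average runs over the identity $I$ and $N_k$ fresh independent uniform permutations. Results hold for both unless stated otherwise.

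A measurable regression estimator $\hat\theta(Y;M)$, defined for $M$ of full column rank, is *equivariant* if:

- $\hat\theta(Y+M\theta;M)=\hat\theta(Y;M)+\theta$ for every $\theta$;
- $\hat\theta(PY;PM)=\hat\theta(Y;M)$ for every permutation $P$;
- reordering the columns of $M$ reorders the coefficients accordingly.

Least squares is an example.

### 3.2 Distribution-Free Sequential F-Tests

#### 3.2.1 Nonasymptotic Results

Fix an equivariant estimator. For separated $P$, regress $Y$ on $M_P$. Let $D_P$ be the coefficient vector of the $z$-columns of $U$ minus that of the $z$-columns of $PU$. The permuted columns have true coefficient zero, so $D_P$ estimates $\delta$. Put
$$a_P(\delta_0)=\begin{cases}D_P-\delta_0&P\text{ separated},\\0&\text{otherwise}.\end{cases}$$
Given $d\times d$ weight matrices $H_k$ and a probability measure $\mu$ on $\mathbb R^d$, define
$$e_k(\lambda;\delta_0)=\frac1{\langle\exp\{-\lambda'H_ka_P(\delta_0)\}\rangle},\qquad E_n(\delta_0)=\int\prod_{k\le K(n)}e_k(\lambda;\delta_0)\,\mu(d\lambda).\tag{4}$$

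**Theorem 3.1.** *Let $(\mathcal F_k)$ be a filtration such that $\mathcal F_k$ contains the data and sampled permutations of blocks $1,\dots,k-1$, together with $m_k$, $N_k$, $H_k$ and the design of block $k$. Suppose that (1) holds and that the errors of block $k$ are exchangeable given $\mathcal F_k$. Then $(E_{n_k}(\delta))_{k\ge0}$ is a nonnegative supermartingale with respect to $(\mathcal F_{k+1})_{k\ge 0}$, started at one, and*
$$\mathbb P[\exists n:E_n(\delta)\ge\alpha^{-1}]\le\alpha .$$

The proof is in Section 5.2. The hypothesis includes the Gaussian model behind (2). It also allows the design to be chosen from the raw outcomes of earlier blocks. The error law may change between blocks, and the proof shows that $\beta$ may change too.

**Corollary 3.2.** *Under the same conditions, $1/E_n(\delta_0)$ is a sequential p-value, and the sets $C_n(\alpha)=\{\delta_0:E_n(\delta_0)<\alpha^{-1}\}$ satisfy $\mathbb P[\forall n:\delta\in C_n(\alpha)]\ge1-\alpha$.*

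#### 3.2.2 Asymptotic Results

The following conditions are used to study power and width. Validity never depends on them.

**Assumption R.** The errors are iid with law $F$. The design and the numbers $m_k$ and $N_k$ are deterministic, with $m_k\asymp k$ and $N_k\ge k$. For every $\epsilon>0$, $\max_{i\le n}|w_i|=O(n^\epsilon)$. For some $\eta>0$ and some positive definite $\Gamma$,
$$\frac1{m_k}\sum_{i\in\text{block }k}w_iw_i'=\Gamma+O(k^{-\eta}),\qquad\frac1{m_k}\sum_{i\in\text{block }k}|w_i|^4=O(1).$$

The design conditions hold almost surely for iid rows with all moments finite and a nonsingular second moment matrix. Such designs are covered by conditioning when they are independent of the errors. Write
$$\Sigma=\lim_n V_n/n,\qquad\|h\|_\Sigma^2=h'\Sigma h,\qquad t_n=n^{-1/2}\log n.$$

**Theorem 3.3.** *Suppose Assumption R holds, and that $F$ has variance $\sigma^2>0$ and a finite absolute moment of order $q>2$. In (4) use least squares, $\mu=N(0,\Phi^{-1})$ and $H_k=G_k/s_{n_{k-1}}$, with $H_k=0$ when $s_{n_{k-1}}$ is zero or undefined. There is $\eta>0$ such that the following hold almost surely, for every $A>0$.*

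*(a) $\displaystyle\sup_{|\delta_0-\delta|\le At_n}\left|\frac{E_n(\delta_0)}{B_n(\delta_0)}-1\right|=O(n^{-\eta})$.*

*(b) $E_n(\delta_0)$ and $B_n(\delta_0)$ tend to infinity uniformly over $|\delta_0-\delta|\ge At_n$.*

*(c) If the design is bounded and the full average is used, then $\liminf_n n^{-1}\log E_n(\delta_0)>0$ for every $\delta_0\ne\delta$.*

The proof is in Appendix A.4. The limits run over all $n$, including times inside a block. Let $C_n^B(\alpha)=\{\delta_0:B_n(\delta_0)<\alpha^{-1}\}$. Parts (a) and (b) give the following comparison.

**Corollary 3.4.** *For some $\eta>0$, almost surely for all large $n$,*
$$C_n^B\big(\alpha(1+n^{-\eta})\big)\subset C_n(\alpha)\subset C_n^B\big(\alpha(1-n^{-\eta})\big).$$

#### 3.2.3 Example

Although the two statistics agree in the limit, $B_n$ does not inherit the guarantee of $E_n$. Consider a two-arm experiment with $x_i=1$, in which $z_i=1$ for every $L$th unit and $z_i=0$ otherwise.

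**Proposition 3.5.** *For every $\alpha\in(0,1)$ and $\Phi>0$, there are an integer $L$ and a bounded continuous law for iid errors such that $\mathbb P[\exists n:B_n(\delta)\ge\alpha^{-1}]>1/2$.*

The proof is in Appendix A.7. Theorems 3.1 and 3.3 both apply to this experiment.

## 4 Anytime-Valid Inference at the Information Bound

### 4.1 Classical Adaptive Estimation

The Fisher information of an arbitrary law $F$ is
$$\mathcal I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF}\in(0,\infty],\tag{5}$$
where $\psi$ ranges over $C_c^1(\mathbb R)$ with $\int\psi^2dF>0$. It is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then equals that integral (Huber, 1981, Section 4.4). When the variance is finite and positive, $1/\mathcal I(F)\le\sigma^2$, with equality only for Gaussian laws. Fixed-$n$ estimators can attain the corresponding asymptotic variance without knowing $F$ (Stone, 1975; Bickel, 1982).

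We use one-step estimators in the manner of Bickel (1975). Let $\rho(t)=\sqrt{1+t^2}$ and let $M_i$ be the $i$th row of $M$. For $\psi\in C_c^\infty(\mathbb R)$, put
$$\tilde\theta=\arg\min_\theta\sum_i\rho(Y_i-M_i\theta),\qquad\hat\theta^\psi=\tilde\theta+(M'M)^{-1}M'\psi(Y-M\tilde\theta).\tag{6}$$
The minimizer is unique, and $\hat\theta^\psi$ is equivariant.

### 4.2 Anytime-Valid Adaptive Estimation

Choose $\psi_1,\psi_2,\ldots\in C_c^\infty$ dense in $C_c^1$ for the norm $\sup|\psi|+\sup|\psi'|$. Following Robbins and Siegmund (1970), let $\mu^\star$ have density proportional to
$$|\lambda|^{-d}\,(\log|\lambda|^{-1})^{-1}(\log\log|\lambda|^{-1})^{-2},\qquad0<|\lambda|\le e^{-e}.$$
Let $E_n^{(j)}$ be the statistic (4) with estimator $\hat\theta^{\psi_j}$, weights $H_k=G_k$ and mixture $\mu^\star$. Define
$$E_n^\star=\sum_{j\le n}2^{-j}E_n^{(j)},\qquad C_n^\star=\{\delta_0:E_n^\star(\delta_0)<\alpha^{-1}\}.$$
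Write $\operatorname{rad}(C)$ for half the diameter of $C$ in the norm $\|\cdot\|_\Sigma$.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, $\mathbb P[\forall n:\delta\in C_n^\star]\ge1-\alpha$. Under Assumption R, for every law $F$,*
$$\limsup_n\frac{n\operatorname{rad}(C_n^\star)^2}{2\log\log n}\le\frac1{\mathcal I(F)}\qquad\text{almost surely}.$$

By comparison, $n\operatorname{rad}(C_n^B)^2\sim d\sigma^2\log n$. Replacing $d\log n$ by $2\log\log n$ is a familiar effect of the mixture. The further gain is that $1/\mathcal I(F)$ replaces $\sigma^2$ while coverage remains nonasymptotic and distribution-free. For Laplace errors this halves the squared radius. Cauchy errors are covered as well.

**Theorem 4.2.** *Suppose Assumption R holds with $F$ known and $\mathcal I(F)<\infty$, and let $\alpha<1/2$. Let $(C_n)$ be any measurable, possibly randomized, confidence sequence for $\delta$ with coverage at least $1-\alpha$ at every $(\beta,\delta)$. Then, for Lebesgue-almost every $(\beta,\delta)$,*
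$$\mathbb P\left[\limsup_n\frac{n\operatorname{rad}(C_n)^2}{2\log\log n}\ge\frac1{\mathcal I(F)}\right]\ge1-2\alpha .$$

The proofs are in Appendices A.5 and A.6. The second adapts the change-of-measure method of Farrell (1964).

## 5 Group Invariance Results

A usual permutation e-value gives each arrangement of the data a score and divides by the average score. Here different pairs of arrangements are compared in different regressions, so no single score is available. Antisymmetry of the comparisons turns out to be enough.

### 5.1 Reciprocal Matrices

The next inequality underlies the harmonic consistency index of Stein and Mizzi (2007). We include a proof.

**Lemma 5.1.** *If a positive square matrix satisfies $R_{ij}R_{ji}=1$ for all $i,j$, then $\sum_i(\sum_jR_{ij})^{-1}\le1$.*

*Proof.* Let $c_i=(\sum_jR_{ij})^{-1}$. By the arithmetic-geometric mean inequality,
$$\sum_ic_i=\sum_{i,j}c_i^2R_{ij}=\tfrac12\sum_{i,j}(c_i^2R_{ij}+c_j^2R_{ji})\ge\sum_{i,j}c_ic_j=\Big(\sum_ic_i\Big)^2.\qquad\square$$

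**Proposition 5.2.** *Let the law of $\varepsilon$ be invariant under a finite matrix group, and let $\langle\cdot\rangle$ be the full or sampled average over that group. Suppose a measurable real function $S$ satisfies*
$$S(P^{-1}\varepsilon,P^{-1})=-S(\varepsilon,P)\tag{7}$$
*identically. Then $\mathbb E\big[\langle e^{-S(\varepsilon,P)}\rangle^{-1}\big]\le1$. If each $S(\varepsilon,P)$ is integrable, then also $\mathbb E\langle S(\varepsilon,P)\rangle=0$.*

*Proof.* For the full average, let $Q_0,\dots,Q_N$ enumerate the group. For the sampled average, let them be iid uniform and independent of $\varepsilon$. Put $S_{ij}=S(Q_i^{-1}\varepsilon,Q_i^{-1}Q_j)$. By (7), $S_{ji}=-S_{ij}$.

Given $Q_i$, the vector $Q_i^{-1}\varepsilon$ has the law of $\varepsilon$. The elements $Q_i^{-1}Q_j$ either enumerate the group or consist of the identity and $N$ independent uniform elements. Hence an average over any row of $(S_{ij})$ has the same law as the corresponding average $\langle\cdot\rangle$. Lemma 5.1 gives
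$$\mathbb E\big[\langle e^{-S}\rangle^{-1}\big]=\mathbb E\sum_i\Big(\sum_je^{-S_{ij}}\Big)^{-1}\le1 .$$
The second claim follows from $\sum_{i,j}S_{ij}=0$. $\square$

### 5.2 Sequential F-Tests via Antisymmetry

*Proof of Theorem 3.1.* Condition on $\mathcal F_k$. In block $k$, the vector $Y-\varepsilon$ is a combination of the columns of $[\mathbf 1,U]$, with coefficient $\delta$ on the $z$-columns. For separated $P$, the first equivariance property therefore gives $a_P(\delta)=g(\varepsilon;U,PU)$. Here $g(\varepsilon;U_1,U_2)$ is the difference of the two sets of $z$-coefficients in $\hat\theta(\varepsilon;[\mathbf 1,U_1,U_2])$. The other two properties give
$$g(P^{-1}\varepsilon;U,P^{-1}U)=g(\varepsilon;PU,U)=-g(\varepsilon;U,PU).$$
Moreover, $P$ is separated exactly when $P^{-1}=P'$ is. Thus $\lambda'H_ka_P(\delta)$ satisfies (7), and Proposition 5.2 gives $\mathbb E[e_k(\lambda;\delta)\mid\mathcal F_k]\le1$. The products in (4) are supermartingales, and so is their mixture by Tonelli's theorem. Ville's inequality completes the proof. $\square$

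**Remark 5.3.** One may instead use diagonal sign matrices $P$, the uncentered block design as $U$, the matrix $M_P=[U,PU]$, and least squares. The same proof gives (2) for independent errors that are symmetric about zero and arbitrarily heteroscedastic. This version also permits inference on an intercept. We claim only validity for it.

## 6 Discussion

The time-uniform guarantee of the sequential F-test can be obtained from exchangeability alone. The least squares version of our statistic recovers the Gaussian confidence sequence in the limit, and the adaptive version reaches the information bound.

There are costs. The statistic requires repeated regressions and a $d$-dimensional integral, although the regressions depend on neither $\lambda$ nor $\delta_0$. Under Assumption R it is updated at intervals of order $\sqrt n$. The efficiency results are asymptotic and pointwise in $F$, and we do not claim that the exponent in Theorem 3.3(c) equals that of $B_n$. Finally, the linear model is still assumed, so the results do not give nonasymptotic inference for average treatment effects under arbitrary heterogeneity.

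## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc. 70*.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist. 10*.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist. 35*.

Grünwald, P., A. Henzi, and T. Lardy (2024). Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc. 119*.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist. 52*.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hilbert, T., S. MacEachern, and Y. Zhang (2025). Robust distribution-free tests for the linear model. arXiv:2501.00583.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

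Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika 108*.

Li, Z., H. Zhou, and Z. Zhang (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Lindon, M., D. W. Ham, M. Tingley, and I. Bojinov (2023). Anytime-valid linear models and regression adjusted causal inference in randomized experiments. arXiv:2210.08589, version of July 2023.

Pérez-Ortiz, M. F., T. Lardy, R. de Heide, and P. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist. 52*.

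Ramdas, A. and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist. 41*.

Saha, A. and A. Ramdas (2024). Testing exchangeability by pairwise betting. arXiv:2310.14293.

Stein, W. E. and P. J. Mizzi (2007). The harmonic consistency index for the analytic hierarchy process. *European J. Oper. Res. 177*.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist. 3*.

Wang, H. and A. Ramdas (2025). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Analysis 44*.

Waudby-Smith, I., D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist. 52*.

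Wen, K., T. Wang, and Y. Wang (2025). Residual permutation test for regression coefficient testing. arXiv:2211.16182.

## A Appendix

### A.1 Conventions and Tools

Assumption R is in force in Sections A.1–A.6. The letters $c,C$ denote positive constants, and $\eta$ denotes a small positive exponent that may decrease from line to line. We write $X_k\lesssim Y_k$ if $X_k=O(k^\epsilon Y_k)$ for every $\epsilon>0$. In almost sure statements, implied constants may depend on the sample path. Note that $n\asymp K^2$, $n-n_K=O(K)$ and $t_n\lesssim1/K$.

We use two almost sure consequences of Kronecker's lemma, for $a\ge0$.

- **(S1)** If $X_k\ge0$ and $\mathbb EX_k\lesssim k^a$, then $\sum_{k\le K}X_k\lesssim K^{a+1}$.
- **(S2)** If $X_k$ are martingale differences and $\mathbb E|X_k|^s\lesssim k^a$ for some $1<s\le2$, then $|\sum_{k\le K}X_k|\lesssim K^{(a+1)/s}$.

The second rests on Chow's theorem that a martingale converges when the $s$th absolute moments of its increments are summable (Hall and Heyde, 1980, Theorem 2.17). We also use the Marcinkiewicz–Zygmund inequality $\mathbb E|\sum c_iX_i|^q\le C(\sum c_i^2)^{q/2}$ for iid centered variables with a finite $q$th moment, $q\ge2$.

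**Lemma A.1.** *Let $a,b\in\mathbb R^m$ with $\sum a_i=0$, and let $P$ be a uniform permutation. Then $\mathbb Ee^{t\,b'Pa}\le\exp(2t^2|b|^2\max_ia_i^2)$ for all real $t$.*

*Proof.* Reveal the entries of $Pa$ in decreasing order of $|b_i|$. Two choices at position $i$ can be coupled by a transposition with a later position. This changes $b'Pa$ by at most $4|b_i|\max_j|a_j|$. The $i$th Doob martingale increment therefore lies in an interval of that length, and Hoeffding's lemma applies. $\square$

Shifting $u_i$ by a constant affects only the intercept, so we may assume $\Gamma=\operatorname{diag}(1,\Omega)$. Then the block mean $\bar u_k$ is $O(k^{-\eta})$, and
$$U'U/m=\Omega+O(k^{-\eta}),\qquad \frac1n\sum_{i\le n}w_iw_i'=\Gamma+O(n^{-\eta}),\qquad\Sigma=(J\Omega^{-1}J')^{-1}.$$

We treat two cases together.

- **Case LS** is the setting of Theorem 3.3. Both statistics are unchanged by shifting the errors, and by rescaling the outcomes and $\delta_0$ together. We may therefore assume mean zero, $\sigma=1$ and $q\le3$. Put $\chi(t)=t$ and $\mathcal S=\{\chi\}$.
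- **Case OS** uses the one-step estimator (6), a fixed $\psi$ and $H_k=G_k$. Shift the errors so that $\mathbb E\rho'(\varepsilon_1)=0$. Put $q=3$ and $\mathcal S=\{\chi,\rho'\}$, where
$$\chi=\psi-\mathbb E\psi(\varepsilon_1)+\frac{1-\mathbb E\psi'(\varepsilon_1)}{\mathbb E\rho''(\varepsilon_1)}\,\rho'.\tag{8}$$

In both cases, $\varphi(\varepsilon_1)$ is centered with a finite $q$th moment for every $\varphi\in\mathcal S$. Define
$$v=\mathbb E\chi(\varepsilon_1)^2,\qquad\delta_n^*=\delta+J\Omega^{-1}\frac1n\sum_{i\le n}u_i\chi(\varepsilon_i).$$
Since $\sum_{i\ge2}|w_i|^2/(i\log^2i)<\infty$, Kolmogorov's criterion gives $n^{-1}\sum_{i\le n}w_i\chi(\varepsilon_i)=o(t_n)$ almost surely. In particular, $\delta_n^*-\delta=o(t_n)$. In Case LS, this and (S2) applied to $\varepsilon_i^2-1$ yield
$$V_n/n=\Sigma+O(n^{-\eta}),\qquad s_n^2=1+O(n^{-\eta}),\qquad\hat\delta_n-\delta_n^*=O(n^{-\eta}t_n).\tag{9}$$
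In either case we can thus fix $\eta_0>0$, no larger than the exponent in Assumption R, such that almost surely for all large $k$,
$$\|H_k/m_k-\Sigma\|\le k^{-\eta_0}.\tag{10}$$

### A.2 Linearization within a Block

Let $\Lambda=\Sigma J\Omega^{-1}$, so that $\Lambda\Omega\Lambda'=\Sigma$. In block $k$ define
$$T_P=\Lambda(PU)'\chi(\varepsilon),\qquad\xi_P=\sum_{\varphi\in\mathcal S}|M_P'\varphi(\varepsilon)|,$$
$$b_k=1+\sum_{\varphi\in\mathcal S}\big(|\varphi(\varepsilon)|+|[\mathbf 1,U]'\varphi(\varepsilon)|\big),\qquad\zeta_P=k^{-\eta_0}+\|U'PU\|/m+\zeta_P^\circ .$$
Here $\zeta_P^\circ=0$ in Case LS. In Case OS,
$$\zeta_P^\circ=|M_P'\rho'(\varepsilon)|/m+\|\Xi_{\rho'}\|+\|\Xi_\psi\|,\qquad\Xi_\varphi=\frac1mM_P'\operatorname{diag}\big(\varphi'(\varepsilon)-\mathbb E\varphi'(\varepsilon_1)\big)M_P .$$

For every $P$, the rows of $M_P$ have bounded average fourth power. Hence $\zeta_P\le C$ and $\mathbb E(\zeta_P^\circ)^2\le C/m$. For uniform $P$, Lemma A.1 gives $\mathbb E\|U'PU\|^2\lesssim k$, while the forced identity term in the sampled average has weight at most $1/k$. These facts, followed by the Marcinkiewicz–Zygmund and Hölder inequalities, give
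$$\mathbb E\langle\zeta_P^2\rangle=O(k^{-\eta}),\qquad\mathbb E\langle\xi_P^q\rangle+\mathbb Eb_k^q=O(k^{q/2}),\qquad\mathbb E\langle\zeta_P^2\xi_P^2\rangle=O(k^{1-\eta}).\tag{11}$$
We also have
$$\mathbb E|\langle T_P\rangle|^2=O(1).\tag{12}$$
Indeed, the full average vanishes because $U$ is centered. The sampled average has $N_k+1>k$ uncorrelated terms, each with second moment $O(k)$.

**Lemma A.2.** *There are events $\mathcal R_k$, determined by $\mathcal F_k$ and the unordered errors of block $k$, that almost surely hold for all large $k$ and have the following property. On $\mathcal R_k$, for every $P$ and a deterministic $C$,*
$$|H_ka_P(\delta)-(T_I-T_P)|\le C\zeta_P\xi_P,\qquad\|H_k1\{P\text{ separated}\}-m\Sigma\|\le Cm\zeta_P .$$

*Proof.* Let $\mathcal R_k$ require (10) and that $k$ exceed a large constant. In Case OS we add one more requirement below. The second bound is immediate for separated $P$. If $P$ is not separated, then $\zeta_P\ge c$ and $a_P=0$, so both bounds follow from $|T_I-T_P|\le C\xi_P$.

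Now let $P$ be separated and write $M=M_P$. The eigenvalues of $M'M/m$ lie in $[c,C]$, and $M'M/m=\operatorname{diag}(1,\Omega,\Omega)+O(\zeta_P)$. Therefore
$$(M'M)^{-1}M'\chi(\varepsilon)=\operatorname{diag}(1,\Omega,\Omega)^{-1}M'\chi(\varepsilon)/m+O(\zeta_P\xi_P/m).\tag{13}$$
Taking the difference of $z$-coefficients and multiplying by $H_k$ proves Case LS. For Case OS, it suffices to show that $\hat\theta^\psi(\varepsilon;M)$ differs from the left side of (13) by $O(\zeta_P\xi_P/m)$, apart from its intercept.

Fix a small $\kappa>0$ and choose $L$ with $\mathbb P[|\varepsilon_1|>L]\le\kappa/2$. Require on $\mathcal R_k$ that at most $\kappa m$ block errors exceed $L$ in absolute value. By Hoeffding's inequality and Borel–Cantelli, this holds eventually.

The fourth moment bound on the rows has two consequences. By Hölder's inequality, $\sum_i|M_i\theta|\ge cm|\theta|$. By Cauchy–Schwarz, the sum of $|M_i|+|M_i|^2$ over any $2\kappa m$ rows is at most $C\sqrt\kappa\,m$. Since $\rho$ is 1-Lipschitz and $|t|\le\rho(t)\le1+|t|$,
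$$0\ge\sum_i\{\rho(\varepsilon_i-M_i\tilde\theta)-\rho(\varepsilon_i)\}\ge(c-2C\sqrt\kappa)m|\tilde\theta|-(2L+1)m .$$
For small enough $\kappa$, this gives $|\tilde\theta|\le C_0$.

Choose a constant $L'$ such that at most $\kappa m$ rows have $|M_i|>L'$. The rows with $|M_i|\le L'$ and $|\varepsilon_i|\le L$ have Gram matrix at least $cmI$. On these rows, $\rho''(\varepsilon_i-M_i\theta)\ge c$ whenever $|\theta|\le C_0$. The objective is thus $cm$-strongly convex on that ball, and
$$|\tilde\theta|\le C|M'\rho'(\varepsilon)|/m\le C\min(\zeta_P,\xi_P/m).$$
For $\varphi\in\{\rho',\psi\}$, the second derivative is bounded, so Taylor's theorem gives
$$\frac{M'\varphi(\varepsilon-M\tilde\theta)}m=\frac{M'\varphi(\varepsilon)}m-\mathbb E\varphi'(\varepsilon_1)\frac{M'M}m\tilde\theta+O\big(\|\Xi_\varphi\||\tilde\theta|+|\tilde\theta|^2\big).$$
The remainder is $O(\zeta_P\xi_P/m)$. For $\varphi=\rho'$ the left side is zero, whence
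$$\tilde\theta=(M'M)^{-1}M'\rho'(\varepsilon)/\mathbb E\rho''(\varepsilon_1)+O(\zeta_P\xi_P/m).$$
Substituting this and the expansion for $\psi$ into (6) produces (8). The constant $\mathbb E\psi(\varepsilon_1)$ affects only the intercept. $\square$

### A.3 A Uniform Quadratic Expansion

Write $\ell_n(\lambda;\delta_0)=\sum_{k\le K}\log e_k(\lambda;\delta_0)$.

**Proposition A.3.** *In both cases, almost surely, for every $A>0$ and uniformly over $|\lambda|,|\delta_0-\delta|\le At_n$,*
$$\ell_n(\lambda;\delta_0)=n\lambda'\Sigma(\delta_n^*-\delta_0)-\frac{vn}2\lambda'\Sigma\lambda+O(n^{-\eta}).$$

*Proof.* Any fixed finite set of blocks contributes $O(t_n)$, so we may ignore finitely many blocks. Put $h=\delta-\delta_0$ and $X_P=\lambda'H_ka_P(\delta_0)$. By Lemma A.2,
$$X_P=\lambda'(m\Sigma h+T_I-T_P+r_P+\tilde r_P),\qquad|r_P|\le C\zeta_P\xi_P,\quad|\tilde r_P|\le Cm\zeta_P|h|,\tag{14}$$
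where $r_P=H_ka_P(\delta)-T_I+T_P$. Sums over $k$ below run up to $K$.

*Step 1: reduction to two moments.* Apply Lemma A.1 coordinatewise, conditionally on $\varepsilon$, and note that $\xi_I\le2b_k$. With $\omega_k=C(1+\max_{i,j}|U_{ij}|)\lesssim1$, we get
$$\mathbb E\langle\exp(\xi_P^2/(\omega_kb_k)^2)\rangle\le2.$$
By Markov's inequality and Borel–Cantelli, this average is eventually at most $k^2$. Jensen's inequality then gives
$$\big\langle\exp\{\xi_P^2/(2\omega_k^2b_k^2\log k)\}\big\rangle\le e .$$
Now $|X_P|\le C|\lambda|(\xi_P+m|h|)$, with $|\lambda|\lesssim1/K$ and $m|h|\lesssim1$. Hence $\langle\exp(X_P^2/\tau_k^2)\rangle\le e$ for $\tau_k=\tilde\omega_Kb_k/K$ and some deterministic $\tilde\omega_K\lesssim1$. By (11) and (S1),
$$\sum_k\tau_k^q\lesssim K^{1-q/2}.$$
It follows that $\max_k\tau_k\to0$ and $\sum_k\tau_k^3=O(K^{-\eta})$. Expanding the exponential and the logarithm leaves an error $O(\tau_k^3)$ in each block. Thus
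$$\ell_n=\sum_k\langle X_P\rangle-\frac12\sum_k\operatorname{var}(X_P)+O(K^{-\eta}),\tag{15}$$
where $\operatorname{var}$ is the variance under $\langle\cdot\rangle$.

*Step 2: the means.* Consider
$$1_{\mathcal R_k}\big(\langle r_P\rangle-\langle T_P\rangle\big)=1_{\mathcal R_k}\big(H_k\langle a_P(\delta)\rangle-T_I\big).$$
These vectors are martingale differences. Indeed, $\mathcal R_k$ is invariant under permutations of the block errors. The first term on the right therefore has conditional mean zero by Proposition 5.2, and the second by exchangeability and $U'\mathbf 1=0$.

By (11) and (12), their second moments are $O(k^{1-\eta})$, so their sum is $O(K^{1-\eta})$ by (S2). By (S1), also $\sum_k\langle|\tilde r_P|\rangle=O(K^{1-\eta})$.

Next, $\sum_kT_I$ differs from $\Lambda\sum_{i\le n}u_i\chi(\varepsilon_i)=n\Sigma(\delta_n^*-\delta)$ by two terms.

- The centering term is $\Lambda\sum_k\bar u_k\sum_{i\in\text{block }k}\chi(\varepsilon_i)$. It is $O(K^{1-\eta})$ by (S2).
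- The unfinished block contributes a partial sum. By Doob's inequality, the largest partial sum in block $k$ has $q$th moment $O(k^{q/2})$. By (S1), this contribution is $\lesssim K^{1/2+1/q}$, and $1/2+1/q<1$.

Multiplying these bounds by $|\lambda|\lesssim1/K$, and using $n-n_K=O(K)$, gives
$$\sum_k\langle X_P\rangle=n\lambda'\Sigma(\delta_n^*-\delta_0)+O(K^{-\eta}).$$

*Step 3: the variances.* The matrices $\langle T_PT_P'\rangle$ are independent across blocks. Their means are
$$v\Lambda U'U\Lambda'=vm(\Sigma+O(k^{-\eta})),$$
and their moments of order $q/2$ are $O(k^{q/2})$. By (S2), their sum is $vn\Sigma+O(K^{2-\eta})$. By (12) and (S1), $\sum_k|\langle T_P\rangle|^2\lesssim K$. Therefore
$$\sum_k\operatorname{var}(\lambda'T_P)=vn\lambda'\Sigma\lambda+O(K^{-\eta})\lesssim1 .$$
By (11), (14) and (S1), $|\lambda|^2\sum_k\langle|r_P+\tilde r_P|^2\rangle=O(K^{-\eta})$. Cauchy–Schwarz bounds the cross terms, so
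$$\sum_k\operatorname{var}(X_P)=vn\lambda'\Sigma\lambda+O(K^{-\eta}).$$
Substitute into (15). $\square$

**Lemma A.4.** *If $\mu$ has a density bounded away from zero near the origin, then almost surely, for every $A>0$, $E_n(\delta_0)\to\infty$ uniformly over $|\delta_0-\delta|\ge At_n$.*

*Proof.* Write $\delta_0=\delta-tu$ with $|u|=1$ and $t\ge At_n$. Let $\lambda$ lie within $n^{-1/2}$ of $At_nu/(1+v)$. The angle between $\lambda$ and $u$ tends to zero uniformly. The nonzero $H_k$ are positive definite with bounded condition numbers. Hence, for large $n$, $\lambda'H_ku\ge0$ for every $k$.

By (4), $\ell_n(\lambda;\delta-tu)$ is then nondecreasing in $t$. At $t=At_n$, Proposition A.3 and $\delta_n^*-\delta=o(t_n)$ show that it is at least $c\log^2n$. The ball of such $\lambda$ has $\mu$-mass at least $cn^{-d/2}$, which proves the claim. $\square$

### A.4 Proof of Theorem 3.3 - Equivalence with the Gaussian Statistic

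*(a)* Here $v=1$. Let $\Delta^*=\delta_n^*-\delta_0$. The quadratic in Proposition A.3 is
$$\frac n2\|\Delta^*\|_\Sigma^2-\frac n2\|\lambda-\Delta^*\|_\Sigma^2.$$
Choose $A'\ge A+2$ so large that eventually $\ell_n\le-\log^2n$ on the sphere $|\lambda|=A't_n$. The function $\ell_n$ is concave in $\lambda$ and vanishes at zero, so the same bound holds outside the sphere. That region contributes at most $e^{-\log^2n}$ to $E_n$.

Inside the sphere, the density of $\mu$ is $(2\pi)^{-d/2}(\det\Phi)^{1/2}(1+O(t_n^2))$. The law $N(\Delta^*,(n\Sigma)^{-1})$ puts mass $O(e^{-c\log^2n})$ outside it. Gaussian integration gives, uniformly in $\delta_0$,
$$E_n(\delta_0)=(1+O(n^{-\eta}))\sqrt{\frac{\det\Phi}{\det(n\Sigma)}}\;e^{n\|\Delta^*\|_\Sigma^2/2}.$$
In (3), we have $\Delta'V_n\Delta=O(\log^2n)$ and $(V_n^{-1}+\Phi^{-1})^{-1}\preceq\Phi$. Taking logarithms and using (9) gives the same expression for $B_n(\delta_0)$.

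*(b)* Lemma A.4 covers $E_n$. For $B_n$, eventually $|\Delta|\ge At_n/2$. The ratio inside the power in (3) is at least
$$\frac{\mathrm{RSS}_n+cn|\Delta|^2}{\mathrm{RSS}_n+\|\Phi\||\Delta|^2},$$
which increases with $|\Delta|$ for large $n$. Hence $B_n\ge cn^{-d/2}e^{c\log^2n}$.

*(c)* For a bounded design, Lemma A.1 shows that at most a fraction $Ce^{-cm}$ of permutations fail to be separated. It also gives $\langle e^{t\xi_P}\rangle\le Ce^{Ct^2b_k^2}$. Put $h=\delta-\delta_0$. By Lemma A.2, for large $k$,
$$e_k(\lambda;\delta_0)^{-1}\le Ce^{-cm}+C\exp(-\lambda'H_kh+C|\lambda|^2b_k^2).$$
For $\lambda$ in a small ball depending on $h$, we have $\lambda'H_kh\le cm$, and the first term can be absorbed into the second. By (11) and (S2), $\sum_kb_k^2\le Cn$ eventually. Uniformly on the ball, therefore,
$$n^{-1}\ell_n\ge\lambda'\Sigma h-C|\lambda|^2-o(1).$$
The function $\lambda'\Sigma h-C|\lambda|^2$ exceeds a positive constant on some open subset of the ball. That subset has positive $\mu$-mass. $\square$

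### A.5 Proof of Theorem 4.1 - Attaining the Information Bound

At block ends, $\sum_{j\ge1}2^{-j}E_n^{(j)}(\delta)$ is a nonnegative supermartingale started at one. It dominates $E_n^\star(\delta)$ at every $n$, so coverage follows from Ville's inequality.

Fix $j$. Let $v=v(\psi_j)$ and $\delta_n^*$ be as in Case OS, and take any $v'>v$. Write $l=\log\log n$ and $\Delta^*=\delta_n^*-\delta_0$. By Lemma A.4, eventually $C_n^\star$ lies within distance $t_n$ of $\delta$. Consider a point $\delta_0$ in that ball with $n\|\Delta^*\|_\Sigma^2\ge2v'l$, and set
$$\lambda^*=\sqrt{\frac{2l}{v'n}}\;\frac{\Delta^*}{\|\Delta^*\|_\Sigma}.$$
For $|\lambda-\lambda^*|\le n^{-1/2}=o(|\lambda^*|)$, Proposition A.3 gives, uniformly,
$$\ell_n(\lambda;\delta_0)\ge(2-v/v'-o(1))\,l .$$
This ball has $\mu^\star$-mass at least $c\,l^{-d/2-2}/\log n=e^{-(1+o(1))l}$. Thus $E_n^{(j)}(\delta_0)\to\infty$ uniformly over these $\delta_0$. Eventually
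$$C_n^\star\subset\{\delta_0:n\|\delta_n^*-\delta_0\|_\Sigma^2<2v'l\}.$$
The limit superior in the theorem is therefore at most $\inf_jv(\psi_j)$ almost surely.

By (5), for every $\epsilon>0$ there is $\psi\in C_c^1$ with $\mathbb E\psi'(\varepsilon_1)=1$ and $\mathbb E\psi(\varepsilon_1)^2\le1/\mathcal I(F)+\epsilon$. For this function, (8) gives $v(\psi)=\operatorname{Var}\psi(\varepsilon_1)$. Since $v$ is continuous in the norm $\sup|\psi|+\sup|\psi'|$, density gives $\inf_jv(\psi_j)\le1/\mathcal I(F)$. $\square$

### A.6 Proof of Theorem 4.2 - The Lower Bound

Write $\gamma=(\beta,\delta)$ and $\mathcal I=\mathcal I(F)$, and fix $0<a<a'<1$. Since $\Sigma$ is a Schur complement of $\Gamma$, there is $g\in\mathbb R^{p+d}$ whose $\delta$-part $g^\delta$ satisfies
$$g'\Gamma g=\|g^\delta\|_\Sigma^2=a/\mathcal I.$$
For large $j$, put $\nu_j=j^j$, $l_j=\log\log\nu_j$ and $g_j=g\sqrt{2l_j/\nu_j}$. Call a nonnegative sequence *negligible* if its average over $j_0<j\le2j_0$ tends to zero as $j_0\to\infty$.

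*Step 1: the likelihood ratio.* Let $L_j$ be the log likelihood ratio of $\gamma+g_j$ to $\gamma$ after $\nu_j$ observations, with $+\infty$ allowed. We show that $\mathbb P_{\gamma+g_j}[L_j>a'l_j]$ is negligible.

The function $s=\sqrt f$ is locally absolutely continuous, with $\int s'^2=\mathcal I/4$. Put $h_i=w_i'g_j$ and $r_i=s(\varepsilon_i+h_i)/s(\varepsilon_i)-1$ for $i\le\nu_j$. Under $\gamma+g_j$,
$$L_j=-2\sum_i\log(1+r_i),\qquad\mathcal I\sum_ih_i^2\sim2al_j.$$
Both $-2\mathbb Er_i$ and $\mathbb Er_i^2$ are at most $\int(s(x+h_i)-s(x))^2dx\le\mathcal Ih_i^2/4$.

Let $\Theta$ be the uncentered Hardy–Littlewood maximal function of $s'$, divided by $s$. Then $|r_i|\le|h_i|\Theta(\varepsilon_i)$. The maximal operator is bounded on $L^2$, so $\mathbb E\Theta(\varepsilon_1)^2<\infty$. Also $\max_ih_i^2/\sum_ih_i^2\to0$. Chebyshev's inequality and the weak law for weighted, independent, uniformly integrable variables now give
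$$-2\sum_ir_i\le(a/2+o_P(1))l_j,\qquad\sum_ir_i^2\le(a/2+o_P(1))l_j .$$
For $|r|\le\kappa<1$, we have $-2\log(1+r)\le-2r+r^2/(1-\kappa)^2$. Choose $\kappa$ with $a(1+(1-\kappa)^{-2})/2<a'$. It remains to show that $p_j=\mathbb P[\max_i|r_i|>\kappa]$ is negligible.

Put $S_j=\nu_j/l_j$. The event $|r_i|>\kappa$ implies $|w_i|^2\Theta(\varepsilon_i)^2>cS_j$. A union bound and the fourth moment condition on the design give
$$p_j\le C\nu_j\,\mathbb E\min\{1,\Theta(\varepsilon_1)^4/S_j^2\}.$$
Since $S_j$ grows at least geometrically,
$$\sum_jp_j/l_j\le C\,\mathbb E\sum_j\min\{S_j,\Theta(\varepsilon_1)^4/S_j\}\le C\,\mathbb E\Theta(\varepsilon_1)^2<\infty .$$
As $l_j\sim\log j$, the sequence $p_j$ is negligible.

*Step 2: nearby values are seldom excluded.* Let $\tau$ be the first $n$ with $\delta\notin C_n$. The squared Hellinger distance between the laws of the first $\nu_{j-1}$ observations under $\gamma$ and $\gamma+g_j$ is $O(l_j\nu_{j-1}/\nu_j)=o(1)$. Hence $\mathbb P_{\gamma+g_j}[\tau\le\nu_{j-1}]\le\alpha+o(1)$. By a change of measure,
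$$\mathbb P_{\gamma+g_j}[\nu_{j-1}<\tau\le\nu_j]\le(j\log j)^{a'}\,\mathbb P_\gamma[\nu_{j-1}<\tau\le\nu_j]+\mathbb P_{\gamma+g_j}[L_j>a'l_j].$$
The first term is negligible because the events are disjoint and $a'<1$. The second is negligible by Step 1. Thus $(\mathbb P_{\gamma+g_j}[\delta\notin C_{\nu_j}]-\alpha)_+$ is negligible for every $\gamma$. The same holds with $-g_j$.

*Step 3: integration over the parameter.* Define
$$\pi_j(\gamma)=\sum_\pm\big(\mathbb P_\gamma[\delta\pm g_j^\delta\notin C_{\nu_j}]-\alpha\big)_+ .$$
By Step 2, translation invariance of Lebesgue measure and dominated convergence, the integrals of $\pi_j$ over any fixed ball are negligible. Fatou's lemma gives $\liminf_j\pi_j(\gamma)=0$ for almost every $\gamma$.

For such $\gamma$, with probability at least $1-2\alpha$, the set $C_{\nu_j}$ contains both points $\delta\pm g_j^\delta$ for infinitely many $j$. At those times,
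$$\nu_j\operatorname{rad}(C_{\nu_j})^2\ge2al_j/\mathcal I.$$
Letting $a\uparrow1$ along a sequence completes the proof. $\square$

### A.7 Proof of Proposition 3.5 - Failure of the Gaussian Statistic

Let $\varepsilon_i=e^{TW_i}$, where the $W_i$ are iid uniform on $(0,1)$. Let $\varrho_n$ be the sample correlation of $z_i$ and $\varepsilon_i$ at time $n$. Formula (3) becomes
$$B_n(\delta)=\Big(1+\frac{V_n}\Phi\Big)^{-1/2}\Big(1-\frac{\varrho_n^2V_n}{\Phi+V_n}\Big)^{-(n-1)/2}.$$
Consider the times $n=jL$ with $L\le j\le e^{0.8L}$. At these times $V_n=j(1-1/L)$.

Suppose $W_n$ exceeds all earlier $W_i$. As $T\to\infty$, the vector $(\varepsilon_i/\varepsilon_n)_{i\le n}$ tends to the last coordinate vector, so $\varrho_n^2\to(L-1)/(n-1)$. Using $-\log(1-x)\ge x$,
$$\lim_{T\to\infty}\log B_n(\delta)\ge\frac{(L-1)^2}{2(\Phi+L-1)}-\frac12\log\Big(1+\frac{e^{0.8L}}\Phi\Big)=0.1L-O(1).$$
For large $L$ this exceeds $\log\alpha^{-1}$.

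Record events of a continuous iid sequence are independent, and the $n$th has probability $1/n$. The probability of a record at one of the times considered is therefore at least
$$1-\exp\Big(-\sum_{L\le j\le e^{0.8L}}\frac1{jL}\Big),$$
which tends to $1-e^{-0.8}>1/2$ as $L\to\infty$. Fix a large $L$. By Fatou's lemma, the rejection probability exceeds $1/2$ for all sufficiently large $T$. $\square$
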